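\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{What Phaseless Samples Determine About a Generic Complex Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given an arbitrary finite complex frame, we find all linear functionals whose magnitude is determined, for almost every signal, by the magnitudes of the frame coefficients. They are exactly the functionals generated from the frame by four explicit rules. In particular, we characterize the frames that do phase retrieval for almost every signal in $\C^K$, and the real frames that do so up to conjugation. The conditions can be tested with polynomially many arithmetic operations. They imply that a full spark frame of at least $2K+1$ vectors, $K\ge2$, recovers almost every signal up to phase unless it is equivalent to a real frame. In the Paley-Wiener space, the same rules decide which sampling schemes recover each finite block of Nyquist samples of a generic signal, up to phase or up to phase and conjugation, from a fixed finite set of measurements.
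\end{abstract}
\maketitle

\section{Introduction}

Suppose that we know the magnitudes $|\langle \xi,\varphi_j\rangle|$ of finitely many linear measurements of a complex signal $\xi$. What else do we know about $\xi$? At best the data determine $\xi$ up to a phase factor. If the $\varphi_j$ are real, they also leave $\xi$ and $\bar\xi$ indistinguishable, which leads to the conjugate phase retrieval problem of Evans and Lai \cite{EL}.

Lai, Littmann and Weber \cite{LLW} solve the latter problem in the Paley-Wiener space $PW_\pi$ by structured convolutions. Their input is a matrix that does conjugate phase retrieval on $\C^K$, and the criterion they quote for such matrices covers $K\le3$. Their most economical scheme works for generic signals only. It infers from the data some magnitudes that were never measured, and then glues together short blocks of samples. This suggests two problems for an arbitrary family of measurements:
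\begin{enumerate}
\item[(a)] decide whether it recovers almost every signal, up to phase or up to phase and conjugation;
\item[(b)] whether it does or not, find all magnitudes $|\langle\xi,u\rangle|$ that it determines for almost every signal.
\end{enumerate}
We solve both problems for all finite families. Theorem \ref{Th:rules} gives a complete list of rules of inference for (b), and Theorem \ref{Th:ae} answers (a). Theorem \ref{Th:PW} carries the answer over to reconstruction from finitely many samples in $PW_\pi$.

For real signals, (a) was solved by Fickus, Mixon, Nelson and Wang \cite{FMNW}: the frame must not be the union of two nonempty subfamilies with independent spans. For complex signals, earlier work concerns generic frames, particular constructions, or the number of vectors. A generic frame of $2K$ vectors recovers almost every signal in $\C^K$ \cite{BCE,HRWX}, and Xu \cite{Xu} recently proved that no smaller frame does. Schemes that recover generic signals in $PW_\pi$ appear in \cite{PYB,LLW,CWX}.

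The closest results come from rigidity theory. When the measurements are differences $\xi_a-\xi_b$ along the edges of a graph, conjugate phase retrieval is global rigidity in the plane. For these frames (a) is the theorem of Jackson and Jord\'an \cite{JJ}, which builds on work of Hendrickson \cite{Hen} and Connelly \cite{Con}. Problem (b) is then the problem of globally linked pairs, treated by Jackson, Jord\'an and Szabadka \cite{JJS} and by Jord\'an and Tanigawa \cite{JT}. We take from this theory the use of stresses, and from Gortler, Healy and Thurston \cite{GHT} the shared stress kernel and a degree argument. The inductive constructions of graphs used in \cite{JJ} are not available for frames. Moreover, the answer no longer depends only on the matroid, because of the zero flipping ambiguity of bandlimited functions. Our main step, Proposition \ref{P:core}, instead studies the variety of ambiguous pairs to second order.

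\section{Generic Phase Retrieval}

\subsection{Main Results}

A \emph{family} is a finite list $E$ of nonzero vectors in a finite dimensional complex Hilbert space. We regard it as a frame for its span, and put $r(E)=\dim\spn E$. We write $E+u$ and $E-u$ for the list with one entry appended or deleted. Two signals are \emph{partners} if their coefficients against $E$ have the same magnitudes.

\begin{definition}
The family $E$ \emph{determines} a vector $u$ if, for almost every $\xi$, every partner $\eta$ of $\xi$ satisfies $|\langle\eta,u\rangle|=|\langle\xi,u\rangle|$. It does \emph{generic phase retrieval} if almost every $\xi\in\spn E$ has no partners in $\spn E$ other than multiples of $\xi$.
\end{definition}

\begin{definition}
Let $E$ be a family.
\begin{enumerate}
\item $E$ is \emph{braced} if every partition into $m\ge2$ nonempty parts satisfies
\[ \sum_{i=1}^m \bigl(2r(E_i)-1\bigr)\ge 2r(E). \]
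\item A \emph{splitting} of $E$ is a partition into two parts $E_1,E_2$, each of rank at least $2$, whose spans meet in a line $\C p$. We call $p$ the \emph{hinge}.
\item $E$ is \emph{thin} if the operators $\varphi\varphi^*$, $\varphi\in E$, span a space of dimension at most $2r(E)-1$.
\item $E$ is \emph{real} if there is a basis of $\spn E$ in which every member of $E$ is a scalar multiple of a real vector.
\end{enumerate}
\end{definition}

These notions are invariant under invertible linear maps and under rescaling of the vectors. A real family may therefore be taken to span $\R^K$. It does \emph{generic conjugate phase retrieval} if almost every $\xi\in\C^K$ has no partners other than multiples of $\xi$ and of $\bar\xi$.

\begin{theorem}\label{Th:rules}
The set of vectors determined by a family $E$ is the smallest set $\cD=\cD(E)$ that contains $E$ and is closed under the following rules.
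\begin{enumerate}
\item[(R1)] If $uu^*$ is a linear combination of operators $ww^*$ with $w\in\cD$, then $u\in\cD$.
\item[(R2)] Let $F_1,F_2$ be families in $\cD$ whose spans meet in a line $\C p$. If $F_1+p$ and $F_2+p$ are braced, then $p\in\cD$.
\item[(R3)] Let $F$ be a braced family in $\cD$ that has no splitting and is not thin. If $F$ is not real, then $\spn F\subset\cD$. If $F$ is real in some basis of $\spn F$, then $\cD$ contains all vectors that are real in that basis.
\item[(R4)] If $\cD$ contains two finite dimensional complex subspaces with nonzero intersection, then it contains their sum.
\end{enumerate}
\end{theorem}

If $E$ has a splitting, replace it by the two families $E_1+p$ and $E_2+p$, and repeat as long as possible. Since $r(E_1)+r(E_2)=r(E)+1$, this process stops. We call the resulting families the \emph{blocks} of $E$. Any choice of splittings may be used in the next theorem.

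\begin{theorem}\label{Th:ae}
Let $E$ be a family of rank $K\ge2$.
\begin{enumerate}
\item $E$ does generic phase retrieval if and only if it is braced and none of its blocks is thin or real.
\item Let $E$ be real and $K\ge3$. Then $E$ does generic conjugate phase retrieval if and only if it is braced, has no splitting, and is not thin.
\end{enumerate}
In either case, if the conditions fail, then recovery fails for almost every signal.
\end{theorem}

For the difference measurements of a simple graph, the operators $\varphi\varphi^*$ are linearly independent, and part (2) becomes the Jackson--Jord\'an theorem. That theorem is not used in the proof.

\subsection{Qualitative Results}

Let $K=r(E)$, let $V\subset\C^E$ be the space of coefficient vectors $(\langle\xi,\varphi\rangle)_{\varphi\in E}$, and let $W=\overline V$. We identify signals with elements $x\in V$. For $p\in\spn E$, we write $x_p=\langle\xi,p\rangle$, and we extend this notation to $W$ by conjugation. Products and quotients in $\C^E$ are taken entrywise. The product of two subspaces is the span of the products of their elements. Thus $E$ is thin if and only if $\dim VW\le2K-1$. When $E$ is real we may assume $V=W$.

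We complexify $x\mapsto|x|^2$ to the map $(x,y)\mapsto xy$ on $V\times W$. A property of points of an irreducible variety holds \emph{generically} if it holds on a nonempty Zariski open set. Such a subset of $V\times W$ contains $(x,\bar x)$ for almost every $x$. For $x,y$ without zero entries, put
\[ A=V/x,\qquad B=W/y,\qquad T=A+B,\qquad \cT=xyT=xW+yV. \]
Both $A$ and $B$ contain the constant vectors, so $\dim T\le2K-1$. When $y=\bar x$, the number $\dim T$ is the real rank of the derivative of $v\mapsto|v|^2$ at $x$.

We say that $T$ \emph{decomposes along} $F\subset E$ if $1_FT\subset T$. If $\phi T\subset T$, then $T$ decomposes along every level set of $\phi$. There are finitely many sets $F$, so those along which $T$ decomposes are the same for all generic $(x,y)$. The minimal nonempty ones partition $E$, and we call them the \emph{components} of $E$.

\begin{lemma}\label{L:flex}
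Let $V,W$ be any two subspaces of $\C^E$, each containing a vector without zero entries. Then $(A\cap B)T\subset T$ for generic $(x,y)$.
\end{lemma}

\begin{proof}
Where $\dim A\cap B$ is minimal, any element of $A\cap B$ extends to a local holomorphic section $\phi=v/x=w/y$. Fix $y$ and move $x$ with velocity $\dot x=ax$, $a\in A$. Then $\dot v/x-\phi a=\dot w/y$, so $\phi a\in T$. In the same way $\phi B\subset T$.
\end{proof}

The following dimension formula is known \cite{Ber,DEPRY,ADT}.

\begin{lemma}\label{L:rank}
For generic $(x,y)$, $\dim T$ is the minimum of $\sum(2r(E_i)-1)$ over all partitions of $E$, and the partition into components attains it. The components are the maximal braced subfamilies of $E$.
\end{lemma}

\begin{proof}
The generic space $T$ of a subfamily $F$ is the restriction $T|_F$. For every partition we have $T\subset\bigoplus T|_{E_i}$, which gives the upper bound. On a component, $A\cap B$ consists of constants by Lemma \ref{L:flex}, so the components attain the bound. If there are several components, this shows that $E$ is not braced. If there is one, then $\dim T=2K-1$ and the inclusion is strict for every nontrivial partition, so $E$ is braced. The last assertion follows by applying this to subfamilies.
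\end{proof}

Apply generic smoothness to the product map onto the closure of its image. It shows that, for generic $(x,y)$ and all $(x',y')\in V\times W$,
\begin{equation}\label{Eq:tangent}
x'y'=xy\quad\Longrightarrow\quad x'W+y'V=\cT.
\end{equation}
A \emph{stress} at $(x,y)$ is a vector $\omega\in\C^E$ that annihilates $\cT$ under the standard bilinear pairing. We write $\Omega(v,w)=\sum_j\omega_jv_jw_j$. The left and right kernels shared by all the forms $\Omega$ on $V\times W$ are
\[ G=\{v\in V: vW\subset\cT\},\qquad G'=\{w\in W: wV\subset\cT\}. \]
When $y=\bar x$ we have $G'=\overline G$, and for almost every $x$ all partners of $x$ lie in $G$ by \eqref{Eq:tangent}. The next lemma is the linearity of the fibers of a Gauss map, which is used in \cite{GHT} in the same way.

\begin{lemma}\label{L:gauss}
For generic $(x,y)$ we have $GG'=yG+xG'$.
\end{lemma}

\begin{proof}
Let $g\in G$ and $g'\in G'$, and write $gg'=yv+xw$ with $v\in V$, $w\in W$. Move $(x,y)$ along a curve, and extend $g$, $g'$ and a stress $\omega$ along it. Differentiating $\Omega(g,g')=0$ gives $\dot\Omega(g,g')=0$, that is, $\dot\Omega(v,y)+\dot\Omega(x,w)=0$. Differentiating $\Omega(v,y)=\Omega(x,w)=0$ turns this into $\Omega(v,\dot y)+\Omega(\dot x,w)=0$. Since $\omega$, $\dot x$ and $\dot y$ are arbitrary, $v\in G$ and $w\in G'$.
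\end{proof}

We prove the last of these lemmas in the Appendix.

\begin{lemma}\label{L:fixed}
If $E$ is braced, then a fixed vector that belongs to $T$ for generic $(x,y)$ is constant.
\end{lemma}

\subsection{Obstructions and Splittings}

The parity argument below follows \cite{GHT}; see also \cite{Xu}. The partial reflection is Hendrickson's \cite{Hen}.

\begin{lemma}\label{L:obstruct}
If $K\ge2$ and $E$ is thin or not braced, then almost every $x$ has a partner outside $\C x$. If $V=W$, $K\ge3$, and $E$ is thin, is not braced, or has a splitting, then almost every $x$ has a partner outside $\C x\cup\C\bar x$.
\end{lemma}

\begin{proof}
If $\dim T<2K-1$ generically, then the partners of almost every $x$ form a set of real dimension at least $2$, and we are done. So assume $\dim T=2K-1$. By \eqref{Eq:tangent}, for almost every $x$ the map $\mu([v])=|v|^2/\|v\|^2$ on $\PP V$ is an immersion at every point of the fiber through $[x]$.

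Suppose $x$ lies in a subspace $L\subset V$ of dimension $d\ge2$ with $\dim L\overline L\le2d-1$. Then $\mu$ maps the closed manifold $\PP L$ into a real affine space of the same dimension $2d-2$. Its degree mod $2$ is zero and $\mu([x])$ is a regular value. Hence $x$ has a partner in $L\setminus\C x$.

If $E$ is thin, take $L=V$. If $E$ is not braced, choose a partition into $m\ge2$ parts with $\sum(2r(E_i)-1)\le2K-1$. Let $L$ consist of the $v\in V$ that are proportional to $x$ on each part. Then
\[ d\ge m-\Bigl(\sum r(E_i)-K\Bigr)\ge\frac{m+1}2, \]
so $d\ge2$ and $\dim L\overline L\le m\le2d-1$. This proves the first assertion.

Now let $V=W$ and $K\ge3$. If some part in the partition just used has rank at least $2$, then $\bar x\notin L$ for almost every $x$, as required. If all parts have rank $1$, then $E$ is thin. For thin $E$, the image $N$ of the real points of $\PP V$ has dimension at most $K-1\le2K-4$, so its complement in the affine space is connected. Conjugation acts freely on $\PP V\setminus\mu^{-1}(N)$, and the quotient maps properly to that complement. This map is not onto, so its degree mod $2$ is zero, which gives the required partner.

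Finally, a splitting of a real family has a real hinge $p$. The vector equal to $x$ on $E_1$ and to $(x_p/\bar x_p)\bar x$ on $E_2$ is then the required partner.
\end{proof}

\begin{lemma}\label{L:hinge}
Let $E$ be partitioned into nonempty parts $E_1,E_2$. If $E$ is braced, then their spans have nonzero intersection. If their spans meet in a line $\C p$, then the following hold.
\begin{enumerate}
\item If $E$ is braced, then so are $E_1+p$ and $E_2+p$.
\item If $E_1+p$ and $E_2+p$ are braced, then $E$ determines $p$.
\item If $x\in V$, $x'\in V|_{E_1}$ and $|x'_p|=|x_p|\ne0$, then $x'$ extends to an element of $V$ with the same magnitudes as $x$ on $E_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For braced $E$ we have $r(E_1)+r(E_2)\ge K+1$, which is the first assertion. For (1), suppose a partition shows that $E_1+p$ is not braced. Replace $p$ by $E_2$ in its part. The rank of this part grows by at most $r(E_2)-1=K-r(E_1)$, so $E$ is not braced. For (3), extend $x'$ by $(x'_p/x_p)x$.

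For (2), let $(x,y)$ be generic and $x'y'=xy$. By Lemma \ref{L:rank}, $E_i+p$ has a stress that does not vanish at $p$. So there is a vector $\omega^i$ supported on $E_i$ whose form satisfies
\[ \Omega_i(v,y)=v_py_p,\qquad \Omega_i(x,w)=x_pw_p\qquad(v\in V,\ w\in W). \]
Then $\omega^1-\omega^2$ is a stress of $E$, and \eqref{Eq:tangent} gives $\Omega_1(x',w)=\Omega_2(x',w)$. This functional of $w$ depends only on $w|_{E_1}$ and also only on $w|_{E_2}$, so it equals $cw_p$ for some $c$. Taking $w=y$ gives $c=x'_p$. Taking $w=y'$ gives
$x'_py'_p=\Omega_1(x',y')=\Omega_1(x,y)=x_py_p$.
\end{proof}

\subsection{Frames Without Splittings}

We first note that a braced family is real if and only if $V=sW$ for some $s$ without zero entries. Indeed, this identity implies $|s|^2V=V$, so $|s|^2T=T$ and $|s|$ is constant. After normalizing $|s|=1$, the space $V/\sqrt s$ is invariant under conjugation. The converse is clear.

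\begin{proposition}\label{P:core}
Suppose that $E$ is braced, has no splitting, and is not thin. If $E$ is not real, it does generic phase retrieval. If $E$ is real, it does generic conjugate phase retrieval.
\end{proposition}

\begin{proof}
Suppose the conclusion fails. Let $\kappa$ be the generic dimension of $G$ and of $G'$. By Lemma \ref{L:gauss}, $\dim GG'=2\kappa-1$. Partners lie in $G$, so $\kappa\ge2$.

If $E$ is real, then $\kappa\ge3$. Otherwise, with $V=W$ and $y=\bar x$, the space $G$ would be spanned by the real and imaginary parts $a,b$ of $x$. The vectors $a^2,ab,b^2$ would be independent, so $|\alpha a+\beta b|^2$ would determine $(\alpha,\beta)$ up to phase and conjugation.

\smallskip
\noindent\emph{Step 1: a family of ambiguous pairs.}
Let $\cO\subset V\times W$ be a nonempty Zariski open set on which the preceding generic statements hold. Consider the variety of quadruples $(x,y,x',y')$ with $(x,y)\in\cO$ and $xy=x'y'$. On it define
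\[ s=x/y'=x'/y,\qquad t=x'/x=y/y'. \]
The space $G\cap sG'$ contains $x$ and $x'$. We claim that some irreducible component $Z$ of this variety projects densely to $\cO$ and generically satisfies
\begin{equation}\label{Eq:pencil}
x'\notin\C x,\qquad G\cap sG'=\spn\{x,x'\}.
\end{equation}

Fix $(x_0,\bar x_0)\in\cO$ and its space $G$. The map $\mu$ sends $\PP G$ onto a compact semialgebraic set with nonempty interior in an affine space of dimension $2\kappa-2$. The boundary of this set has dimension $2\kappa-3$ and consists of critical values. Hence the critical set contains a smooth real hypersurface $H$ on which $\mu|_H$ is an immersion. The vanishing of an entry has real codimension $2$, so we may assume that the points $[a]\in H$ have no zero entries.

At these points the derivative of $\mu$ on $\PP G$ has a one-dimensional kernel, transverse to $H$. Therefore $\dim\bigl(G\cap(a/\bar a)\overline G\bigr)=2$. Represent the kernel smoothly by $b\in G\setminus\C a$ with $\re(a\bar b)=0$. For real $\varepsilon$, the vectors $x=a+\varepsilon b$ and $x'=a-\varepsilon b$ are partners. As $a$ and small $\varepsilon\ne0$ vary, the points $[x]$ fill an open subset of $\PP G$. For almost all of these $x$, the pair $(x,\bar x)$ lies in $\cO$ and has the same spaces $\cT$ and $G$ as $(x_0,\bar x_0)$. By semicontinuity, $(x,\bar x,x',\overline{x'})$ satisfies \eqref{Eq:pencil}.

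These pairs $(x,\bar x)$ are Zariski dense in $G\times\overline G$, which contains $(x_0,\bar x_0)$. Since $x_0$ was arbitrary and \eqref{Eq:pencil} is a Zariski open condition, the claim follows. By \eqref{Eq:tangent} the fibers over $\cO$ have dimension $1$. They are invariant under $(x',y')\mapsto(cx',y'/c)$, so $\dim Z=2K+1$.

\smallskip
\noindent\emph{Step 2: the level sets of $t$.}
Let $E_1,\dots,E_m$ be the level sets of $t$ at a generic point of $Z$, with values $t_1,\dots,t_m$. Then $m\ge2$. Append to each $E_i$ a family that does phase retrieval on $\spn E_i$, so that the generic space $T$ of $E_i$ has dimension $2r(E_i)-1$.

Appending vectors of $\spn E$ keeps $E$ braced, directly from the definition. The relations $x'=t_ix$ and $y'=y/t_i$ hold in the new entries too. So $Z$ extends to the enlarged family, and it is again a component because of its dimension. Old stresses remain stresses, so $G$ and $G'$ can only shrink, and \eqref{Eq:pencil} persists. We work with the enlarged family until the end of Step 6.

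\smallskip
\noindent\emph{Step 3: the fibers of $s$.}
Let $\Sigma$ be the closure of $s(Z)$, and let $k\ge2$ be the generic dimension of $V\cap sW$ on $\Sigma$. Any $x,x'\in V\cap sW$ give a solution of $xy=x'y'$, namely $y=x'/s$ and $y'=x/s$. Over an open part of $\Sigma$, the triples $(s,x,x')$ form a vector bundle. It is irreducible, so it agrees with $Z$ on a dense open set. Hence $\dim\Sigma=2K-2k+1$.

Fix a generic $s\in\Sigma$ and replace $W$ by $sW$, rescaling $y$, $y'$, $\Sigma$ and the stresses accordingly. This does not change $T$. Now $s=1$, $y=x'$ and $y'=x$. Put
\[ U=V\cap W,\qquad P=V+W, \]
and let $Q$ be the tangent space of $\Sigma$ at $1$. It contains the constants, because $\Sigma$ is a cone. The pair $(x,x')$ is a generic point of $U\times U$. Along a curve in $Z$ with $\dot s=\sigma\in Q$ we have
\begin{equation}\label{Eq:first}
x\sigma=\dot x-\dot y',\qquad x'\sigma=\dot x'-\dot y.
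\end{equation}
Thus $QU\subset P$. By \eqref{Eq:tangent}, $\cT=xP+x'P$. Since $\dim P=2K-k$, a dimension count gives $Q=P/x\cap P/x'$. In particular
\[ Q=\{\sigma:\sigma U\subset P\}\subset T. \]
By Lemma \ref{L:fixed},
\begin{equation}\label{Eq:noind}
1_F\notin Q\quad\text{whenever }\emptyset\ne F\ne E.
\end{equation}

Apply Lemma \ref{L:flex} to the pair $U,Q$. If $U/u\cap Q/q$ contained a nonconstant vector for generic $(u,q)$, there would be a fixed nontrivial $F$ with $1_Fuq\in qU+uQ\subset P$. This would hold for all $u$ and $q$, and $q=1$ would contradict \eqref{Eq:noind}. Counting dimensions, we obtain
\begin{equation}\label{Eq:P}
P=qU+xQ\quad\text{for generic }q\in Q.
\end{equation}

The space $N=\{p\in P:pU\subset\cT\}$ contains $xQ+x'Q$. If $qu\in N$ with $u\in U$, then $uP\subset\cT$ by \eqref{Eq:P}. Thus $u\in G\cap G'=\spn\{x,x'\}$ by \eqref{Eq:pencil}. It follows that $N=xQ+\C qx'$, and so $\dim(Q+tQ)\le\dim Q+1$.

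Next, $t\notin Q$. Otherwise $Q$ would contain every quotient of two elements of $U$ whose denominator has no zero entries. These include the vectors $(t-\lambda)^{-1}$, whose span contains $1_{E_1}$, contrary to \eqref{Eq:noind}. We conclude that
\begin{equation}\label{Eq:almost}
tQ\subset Q\oplus\C t.
\end{equation}
Hence $x'Q\subset xQ+U$ for generic $x'\in U$, and \eqref{Eq:P} gives $P=xQ+U$. By dimension, multiplication by $x$ is an isomorphism from $Q/\C1$ onto $P/U$. We identify these spaces. Let $R$ be the operator on them defined by
\[ R\sigma\equiv t\sigma \pmod{\spn\{1,t\}}, \]
so that $xR\sigma\equiv x'\sigma$ modulo $U$.

\smallskip
\noindent\emph{Step 4: the spectrum of $R$.}
Let $\cC$ be the space of vectors that are constant on each $E_i$. Then $U\subset x\cC$. Let $Q_0=Q\cap\cC$, and for $i\ge1$ let $Q_i$ consist of the elements of $Q$ supported in $E_i$.

An eigenvector satisfies $(t-\lambda)\sigma=\alpha+\beta t$. If $\lambda$ is not a value of $t$, its eigenspace is therefore spanned by $(t-\lambda)^{-1}$. By induction along a Jordan chain, its generalized eigenspace lies in $Q_0/\C1$.

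If $\lambda=t_i$, then $\alpha+\beta t_i=0$, so $\sigma-\beta\in Q_i$. The eigenspace is thus $Q_i$. If $(t-t_i)\sigma=\sigma_0+\alpha+\beta t$ with $\sigma_0\in Q_i$, then $\sigma_0$ is constant on $E_i$, and it vanishes by \eqref{Eq:noind}. So $Q_i$ is the whole generalized eigenspace. Also $\cC\cap\bigoplus_{i\ge1}Q_i=0$ by \eqref{Eq:noind}. Consequently
\begin{equation}\label{Eq:decomp}
P=P_0\oplus\bigoplus_{i\ge1}xQ_i,\qquad P_0=U+xQ_0=P\cap x\cC,
\end{equation}
and $P_0/U$ is a sum of generalized eigenspaces of $R$, each of which is cyclic.

We claim that $P_0=U$ if $k\ge3$. Suppose $Q_0\ne\C1$. Then for every generic $(x,x')$ the operator $R$ has an eigenvalue $\lambda$ that is not a value of $t$. For $u=x'-\lambda x$, the description of the eigenspace gives $U\cap uQ=\spn\{x,x'\}$. A generic plane in $U$ is therefore determined by a point $[u]$ of the proper subvariety of $\PP U$ on which $uQ+U\ne P$. This requires $2(k-2)\le k-2$, which proves the claim.

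Put $V_0=V\cap x\cC$ and $W_0=W\cap x\cC$. By Step 2, the restrictions of $V$ and $W$ to $E_i$ meet only in the multiples of $x$. Thus, for $v\in V$ and $w\in W$,
\begin{equation}\label{Eq:rigid}
(v+w)|_{E_i}\in\C x|_{E_i}\quad\Longrightarrow\quad v|_{E_i},\,w|_{E_i}\in\C x|_{E_i}.
\end{equation}
In particular $P_0=V_0+W_0$.

\smallskip
\noindent\emph{Step 5: the second derivative when $k=2$.}
In this case $UP\subset\cT$. Every stress therefore defines a skew form on $P/U=V/U\oplus W/U$ by
\[ \Lambda(v+w,v'+w')=\Omega(v,w')-\Omega(v',w). \]
Differentiate $xy=x'y'$ twice along a curve in $Z$, and pair the result with the stress. The terms containing second derivatives lie in $\cT$, so $\Omega(\dot x,\dot y)=\Omega(\dot x',\dot y')$. By \eqref{Eq:first}, this says that
\[ \Lambda(\sigma,R\sigma)=0\quad\text{for all }\sigma. \]
Polarization gives $\Lambda(R\sigma,\sigma')=\Lambda(\sigma,R\sigma')$. Hence distinct generalized eigenspaces are orthogonal for $\Lambda$, and $\Lambda(R^i\sigma,R^j\sigma)=0$ for all $i,j\ge0$. By Step 4, $P_0/U$ lies in the radical of $\Lambda$. As the stress was arbitrary,
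\begin{equation}\label{Eq:flat}
V_0W+VW_0\subset\cT.
\end{equation}

We also need that
\begin{equation}\label{Eq:kernel}
p\in P_0,\quad pP\subset\cT\quad\Longrightarrow\quad p\in U.
\end{equation}
Modulo $U$, these vectors $p$ form an $R$-invariant space, because $(x'\sigma)(x\sigma')=(x\sigma)(x'\sigma')$. If this space were nonzero, it would contain an eigenvector, and we would have $xh^{-1}P\subset\cT$ for some $h=t-\lambda$. Since $\cT=xP+xhP$, this gives $h^{-1}\cT\subset\cT$. That is impossible, since $E$ is braced and $h$ is not constant.

\smallskip
\noindent\emph{Step 6: the level sets are attached by hinges.}
Let $v\in V$, and write $v=p_0+\sum x\sigma_i$ according to \eqref{Eq:decomp}. We show that every $x\sigma_i$ lies in $V$. Write $x\sigma_i=v_i+w_i$ with $v_i\in V$ and $w_i\in W$. Apply \eqref{Eq:rigid} to $v_i+w_i$ on $E_l$ for $l\ne i$, and to $(v-v_i)-w_i$ on $E_i$. This gives $w_i\in W_0$. If $k\ge3$, then $w_i\in U$ by Step 4.

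Let $k=2$. Every stress satisfies $\Omega(xQ_l,x\cC)=0$ for $l\ge1$, because $\Omega(P,x)=0$ and $Q_l$ is supported in $E_l$. Together with \eqref{Eq:flat}, this gives $\Omega(w_i,xQ_l)=0$, $\Omega(w_i,V_0)=0$, and
\[ \Omega(w_i,w)=\Omega(x\sigma_i,w)-\Omega(v_i,w)=0\qquad(w\in W_0). \]
Hence $w_iP\subset\cT$, and $w_i\in U$ by \eqref{Eq:kernel}.

In both cases $x\sigma_i\in V$. So the elements of $V$ supported in $E_i$ have codimension at most $1$ in $V|_{E_i}$. This codimension equals $r(E_i)+r(E\setminus E_i)-K$. Hence the spans of $E_i$ and $E\setminus E_i$ meet in a line.

\smallskip
\noindent\emph{Step 7: conclusion.}
Step 2 did not change these spans, and the original family has no splitting. So $E_i$ or its complement has rank $1$. If the complement had rank $1$, then $E_i$ would span and $t$ would be constant. Thus every $E_i$ has rank $1$. Nothing had to be appended in Step 2, and $V=V_0$, $W=W_0$.

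If $k=2$, then \eqref{Eq:flat} gives $VW\subset\cT$, so $E$ is thin. If $k\ge3$, then $V=U=W$ after our rescaling, so $E$ is real and $G=G'$. Then \eqref{Eq:pencil} gives $\kappa=2$, whereas $\kappa\ge3$ for real $E$. Both cases are contradictions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:ae}]
Part (2) follows from Lemma \ref{L:obstruct} and Proposition \ref{P:core}. They also give part (1) when $E$ is not braced or has no splitting, since a real family confuses $x$ with $\bar x$.

Let $E$ be braced and have a splitting. By Lemma \ref{L:hinge}, both families $E_i+p$ are braced and $E$ determines $p$. If both do generic phase retrieval, then so does $E$, because the two phase factors must agree when $x_p\ne0$. If one of them fails for almost every signal, then so does $E$, by Lemma \ref{L:hinge}(3). Induction on $K$ completes the proof.
\end{proof}

\subsection{Completeness of the Rules}

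An ambiguity of a subfamily need not extend to the whole family. For a component, it can be deformed into one that does.

\begin{lemma}\label{L:local}
Let $u\ne0$, and let $C$ be the component of $E+u$ containing $u$. If $E$ determines $u$, then so does $C-u$. In particular, $C-u$ is not empty.
\end{lemma}

\begin{proof}
Let $V$ be the coefficient space of $E+u$, let $V_C=V|_C$, and let $V^0$ be the kernel of this restriction. Let $d$ be the sum of $2r(F)-1$ over the other components $F$. For $a\in V_C$ without zero entries, put $V^a=\{v\in V:v|_C\in\C a\}$.

The space $T$ formed from $V^a$ always has dimension at most $1+d$. For almost every $x\in V$, with $a=x|_C$, equality holds at $(x,\bar x)$. Indeed, by Lemma \ref{L:rank} this space then consists of all elements of the space $T$ of $V$ that are constant on $C$. By the same lemma, its generic dimension depends only on the dimensions of the coordinate projections of $V^a$. These are constant for $a$ in a nonempty Zariski open cone $\mathcal U\subset V_C$.

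Hence \emph{every} $a\in\mathcal U$ has an extension $\tilde a\in V$, without zero entries, for which $v\mapsto\re(v/\tilde a)$ has rank $1+d$ on $V^a$. It then has rank $d$ on $V^0$. Its entries outside $C$ have rank at most $d$ on all of $V$. So every $b\in V_C$ has an extension $\tilde b\in V$ with
\begin{equation}\label{Eq:extend}
\re(\tilde b/\tilde a)=0\quad\text{outside }C.
\end{equation}
The same holds at all points of $V$ near $\tilde a$, and $\tilde b$ can be chosen to depend smoothly on $(\tilde a,b)$.

Suppose $C-u$ does not determine $u$. By semialgebraic selection, on some nonempty open subset of $V_C$ there is a smooth map $x\mapsto x'$ with $|x'|=|x|$ on $C-u$ and $|x'_u|\ne|x_u|$. Put $a=(x+x')/2$ and $b=(x-x')/2$. Then $\re(a\bar b)$ vanishes on $C-u$ but not at $u$. Fix $x_0\in\mathcal U$ in the open set. The line $x_0+\C x_0'$ has only finitely many points outside $\mathcal U$. After multiplying $x'$ by a unimodular constant, we may therefore assume $a(x_0)\in\mathcal U$.

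Choose a linear section $\ell:V_C\to V$ and put $\tilde a=\ell(a(x))+w$. Here $x$ is near $x_0$, and $w\in V^0$ is near the value that gives the extension found above. Extend $b(x)$ as in \eqref{Eq:extend}. For real $\varepsilon\ne0$, the vectors $\tilde a\pm\varepsilon\tilde b$ have equal magnitudes on $E$ and different magnitudes at $u$.

The derivative of $(x,w)\mapsto\tilde a+\varepsilon\tilde b$ is block triangular. The block on $V^0$ is $I+O(\varepsilon)$. The determinant of the block on $V_C$ is a polynomial in $\varepsilon$ that equals $1$ at $\varepsilon=1$. For small $\varepsilon\ne0$ the image therefore contains an open set, and $E$ does not determine $u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:rules}]
A vector determined by finitely many determined vectors is itself determined. The set of determined vectors is thus closed under (R1) by linearity, under (R2) by Lemma \ref{L:hinge}(2), and under (R3) by Proposition \ref{P:core}. In (R4), finitely many magnitudes give the projection of $\xi$ onto each subspace up to phase. The phases agree whenever the projection onto the intersection is nonzero. So every element of $\cD(E)$ is determined.

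Conversely, let $E$ determine $u\ne0$. We use induction on $K=r(E+u)$. By Lemma \ref{L:local}, we may assume that $C=E+u$ is braced and $E$ is not empty. Then $T$ does not contain $1_{\{u\}}$, so $T|_E$ has dimension $2K-1$. In particular $r(E)=K$.

Suppose $C$ has a splitting $C_1,C_2$ with $u\in C_1$ and hinge $p$. Then $C$ determines $p$ by Lemma \ref{L:hinge}, and hence so does $E$. Let $C'$ be the component of $p$ in $E+p$, and put $F_i=(C'-p)\cap C_i$. If one $F_i$ is empty, then $p\in\cD(E)$ by Lemma \ref{L:local} and induction. Otherwise apply Lemma \ref{L:hinge} to the partitions $(F_1+p,F_2)$ and $(F_1,F_2+p)$ of $C'$. It shows that the spans of $F_1$ and $F_2$ meet in $\C p$ and that both $F_i+p$ are braced. So $p\in\cD(E)$ by (R2). By Lemma \ref{L:hinge}(3), the family $C_1-u+p$ determines $u$. Induction now gives $u\in\cD(E)$.

Suppose $C$ has no splitting. If $C$ is thin, then $u\in\cD(E)$ by (R1), because the operators $\varphi\varphi^*$, $\varphi\in E$, already span at least $2K-1$ dimensions. So assume that $C$ is not thin. Almost every signal has the same partners for $E$ as for $C$, and Proposition \ref{P:core} describes them.

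If $C$ is real, then $K\ge3$, since real families of rank at most $2$ are thin. Moreover $E$ does generic conjugate phase retrieval. By Theorem \ref{Th:ae}(2), rule (R3) applies to $E$, and with (R1) it yields $u$.

If $C$ is not real, then $E$ does generic phase retrieval. So $E$ is braced and is neither thin nor real. If $E$ has no splitting, apply (R3). If it has a splitting with hinge $p$, then $p\in\cD(E)$ by Lemma \ref{L:hinge}(1) and (R2). Each $E_i+p$ does generic phase retrieval by Lemma \ref{L:hinge}(3). By induction $\spn E_i\subset\cD(E)$, and (R4) completes the proof.
\end{proof}

\section{Methods and Sampling Schemes}

\subsection{A Decision Method}

The proof of Theorem \ref{Th:rules} gives Algorithm \ref{A:decide}. Its second line restates the case of a splitting. There, $E$ determines $u$ if and only if $E$ determines $p$ and $C_1-u+p$ determines $u$. Since $C_2+p$ is braced, either (R2) yields $p$, or the component of $p$ in $E+p$ is $C_2+p$.

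\begin{algorithm}
\caption{Decide whether $E$ determines $u\ne0$}\label{A:decide}
\begin{algorithmic}[1]
\STATE Find the component $C$ of $u$ in $E+u$, and replace $E$ by $C-u$. If $E$ is empty, return no.
\STATE If $C$ has a splitting $C_1\ni u$, $C_2$ with hinge $p$, return yes if both of the following hold, and no otherwise: (i) $C_1-u+p$ determines $u$; (ii) $\{p\}$ is not a component of $C_1-u+p$, or $C_2$ determines $p$.
\STATE If $C$ is thin, return yes.
\STATE Return the result of testing $E$ by Theorem \ref{Th:ae}, using part (2) if $C$ is real and part (1) otherwise.
\end{algorithmic}
\end{algorithm}

This algorithm and the tests of Theorem \ref{Th:ae} use polynomially many exact arithmetic operations, counting conjugations and zero tests. The minimum in Lemma \ref{L:rank} is a Dilworth truncation, which is computable with polynomially many evaluations of $r$ \cite[Chapter 48]{Sch}. It is the rank function of the matroid of $T$, whose connected components are our components. A splitting of a braced family is found by fixing two independent vectors on each side and minimizing the submodular function $r(F)+r(E\setminus F)$ \cite[Chapter 45]{Sch}. Thinness is a rank computation, and reality is decided from the linear system $s\overline V\subset V$. There are $O(K)$ recursive calls, because $r-1$ is additive over a splitting.

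\subsection{Full Spark Frames}

A family in $\C^K$ has \emph{full spark} if any $K$ of its members are independent. Call it \emph{polynomial} if
\[ V=\{(\zeta_jq(\tau_j))_j:\deg q<K\} \]
for some nonzero $\zeta_j$ and distinct real $\tau_j$. Up to our equivalences, these are the families of point samples, on the real line, of the bandlimited signals $\sum_{n=0}^{K-1}c_n\operatorname{sinc}(t-n)$. They are real and thin, and their ambiguities come from conjugating zeros of $q$.

\begin{corollary}\label{C:spark}
Let $E$ be a full spark family of at least $2K+1$ vectors in $\C^K$, $K\ge2$. Then $E$ does generic phase retrieval if and only if it is not real. If $E$ is real and $K\ge3$, it does generic conjugate phase retrieval if and only if it is not polynomial.
\end{corollary}

\begin{proof}
In a nontrivial partition, either some part has rank $K$, or each part satisfies $2r(E_i)-1\ge|E_i|$. So $E$ is braced. One of any two complementary parts spans, so there is no splitting. By Theorem \ref{Th:ae}, it remains to show that a thin $E$ is polynomial. We adapt the classical proof of Castelnuovo's lemma.

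Let $I\subset E$ have $K-2$ members. Choose a basis $v_1,v_2$ of the elements of $V$ that vanish on $I$, with $v_1$ having no other zero entries. Then $z=v_2/v_1$ is injective on $E\setminus I$. The elements of $VW$ that vanish on $I$ span at most $K+1$ dimensions, so $W'=W|_{E\setminus I}$ satisfies $\dim(W'+zW')\le K+1$. Each successive condition $z\zeta\in W'$, $z^2\zeta\in W',\dots$ on $\zeta\in W'$ thus costs at most one dimension. We obtain $\zeta\ne0$ with $\zeta,z\zeta,\dots,z^{K-1}\zeta\in W'$. These vectors are independent, since otherwise $W'$ would contain a vector with a single nonzero entry.

The coordinate functionals of $W$ outside $I$ therefore lie on a rational normal curve with parameter $z$. Exchanging one member of $I$ retains at least $K+2$ of these points, and they determine the curve \cite[Theorem 1.18]{Har}. So all coordinate functionals of $W$ lie on one such curve, with parameters $z_j$. Those of $V$ lie on the conjugate curve, with parameters $\bar z_j$. It follows that $z=v_2/v_1$ is a M\"obius function of $\bar z$ on $E\setminus I$, so these $z_j$ lie on a circle. Varying $I$, all the $z_j$ lie on that circle, and a M\"obius map carries them into $\R$.
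\end{proof}

\subsection{Structured Convolutions in Paley-Wiener Space}

Recall that $PW_\pi$ is the space of $f\in L^2(\R)$ with spectrum in $[-\pi,\pi]$, and that $f^\sharp(z)=\overline{f(\bar z)}$. Let $\Phi$ be any set of nonzero bounded linear functionals on $PW_\pi$. Examples are samples of derivatives and the samples $\sum_k\overline{v_k}f(t_n+b_k)$ of the structured convolutions of \cite{LLW}. We identify functionals with their representing vectors, and define $\cD(\Phi)$ by the rules (R1)--(R4).

As in \cite{LLW}, a property holds for \emph{generic} $f\in PW_\pi$ if it holds outside a meager set. Say that $\Phi$ does \emph{local phase retrieval} if, for every $N$, a fixed finite subset of $\Phi$ determines $(f(-N),\dots,f(N))$ up to phase for generic $f$. \emph{Local conjugate phase retrieval} is defined in the same way, allowing conjugation. The generic scheme of \cite{LLW} is of this kind.

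\begin{theorem}\label{Th:PW}
Let $\psi$ be a bounded linear functional on $PW_\pi$. A fixed finite set of the samples $|\phi(f)|$, $\phi\in\Phi$, determines $|\psi(f)|$ for generic $f$ if and only if $\psi\in\cD(\Phi)$.

Hence $\Phi$ does local phase retrieval if and only if $\cD(\Phi)$ contains all finite complex combinations of evaluations at the integers. It does local conjugate phase retrieval if and only if $\cD(\Phi)$ contains all finite real combinations. In these two cases the samples determine a generic $f$ up to phase, respectively up to phase and $f\mapsto f^\sharp$.
\end{theorem}

\begin{proof}
For finite $E\subset\Phi$, the signals for which $|\psi(f)|$ is not determined form a cylinder over a semialgebraic subset of $\spn(E+\psi)$. A semialgebraic set is either null and nowhere dense, or has an interior point. By Theorem \ref{Th:rules}, the cylinder is meager if and only if $\psi\in\cD(E)$. Every rule has finitely many premises; for (R4) this follows from (R1). So $\cD(\Phi)$ is the union of the sets $\cD(E)$, which proves the first assertion.

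The magnitudes of finitely many complex combinations of the entries of a vector $c$ determine $cc^*$. Those of finitely many real combinations determine $\re(cc^*)$, which is equivalent to knowing $c$ up to phase and conjugation \cite[Theorem 2.1]{EL}. This gives the two criteria. For the last assertion, discard the countably many meager sets, let $N\to\infty$, and apply the sampling theorem.
\end{proof}

\begin{example}
For odd $n$, measure $|f(n)|$, $|f(n)+f(n\pm1)|$ and $|f(n)+if(n\pm1)|$. No even sample is measured directly. Let $p$ be the evaluation at an even integer. On each side of it, three measurements lie in a plane containing $p$, and together with $p$ they form a braced family. The two planes meet in $\C p$, so (R2) yields $p$. Then (R1) yields both planes, and (R4) yields all finite combinations of integer samples. This scheme therefore does local phase retrieval.
\end{example}

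\section{Appendix}

\subsection*{Proof of Lemma \ref{L:fixed}}

Let $S$ be the space of vectors that belong to $T$ for generic $(x,y)$. Put
\[ \cA=\{a\in A:aA\subset T\},\qquad \cB=\{b\in B:bB\subset T\}. \]
Let $\cO$ be a nonempty Zariski open set on which $T$ has dimension $2K-1$ and has no nontrivial decomposition, and on which $\cA$, $\cB$ and $A+S$ have constant dimension. We show that $ST\subset T$ at some point of $\cO$, which proves the lemma.

For $\sigma\in S$, write $\sigma=a+b$ with $a\in A$ and $b\in B$ locally holomorphic in $(x,y)$. Differentiating as in Lemma \ref{L:flex} gives $a\in\cA$ and $b\in\cB$. So $S\subset\cA+\cB$.

Choose $(x,y)=(x,\bar x)\in\cO$ so that every rational vector in $T$ belongs to $S$. This excludes only countably many null sets. Keep $y$ fixed. The derivative of $x'\mapsto T(x',y)$ has kernel $x'\cA(x',y)$. Let $Y$ be the connected component through $x$ of the fiber of this map, taken within $\cO$. It is a smooth irreducible variety. Let
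\[ S_Y=\sum_{x'\in Y}\cA(x',y)\subset T. \]

The space $S_Y$ is spanned by rational vectors. Indeed, $\nu$ annihilates it if and only if $\sum\nu_j\,d\log x'_j=0$ on $Y$. Taking residues on a normal projective compactification, this implies $\sum\nu_j\operatorname{ord}_D(x'_j)=0$ for every prime divisor $D$. Conversely, the solutions of these equations are spanned by integer vectors $\nu$. For such $\nu$ the function $\prod(x'_j)^{\nu_j}$ has no zeros or poles, and so is constant.

Thus $S_Y\subset S$ and $\overline{S_Y}=S_Y$. At our point $\cB=\overline{\cA}$, so
\[ S\subset\cA+\cB\subset S_Y\subset S. \]
This holds for almost every $x$. Hence $S=\cA+\cB$ throughout $\cO$.

Fix $\nu$ annihilating $T$, and put $\beta(a,b)=\sum\nu_ja_jb_j$. Let $S_0$ be the radical of $\beta$ on $S$. Along $Y$ the space $T$ is constant, so $\cA$ and $\cB$ are isotropic for $\beta$. The orthogonal complement of $\cA$ in $S$ is therefore $\cA+S_0$, which has the constant dimension $(\dim S+\dim S_0)/2$.

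In local coordinates on $Y$, the derivatives $\partial_i\ell$ of $\ell=\log x'$ span $\cA$. Differentiating $\beta(\partial_j\ell,\partial_k\ell)=0$ shows that $\beta(\partial_i\partial_j\ell,\partial_k\ell)$ is skew in $j,k$. It is also symmetric in $i,j$, so it vanishes. Thus $\partial_i\partial_j\ell\in\cA+S_0$, and $\cA+S_0$ is constant along $Y$. It then contains $S_Y=S$, so $S$ is isotropic.

Finally, differentiate a local section $a=v/x$ of $\cA\subset S$ with $\dot x=cx$, $c\in A$. We get $\dot v/x-ac\in S$, so $\cA A\subset A+S$ on $\cO$. This means that $A+S$ is constant along $Y$. For $x'\in Y$, the space $\cA(x',y)$ is orthogonal for $\beta$ to both $V/x'$ and $S$, and hence to $V/x$. These spaces $\cA(x',y)$ span $S$, and $\nu$ was arbitrary, so $SA\subset T$ at our point. Conjugation gives $SB\subset T$. \qed

\subsection*{Concluding Remarks}

Our results concern exact data and generic signals. They do not decide injectivity on all signals, and Algorithm \ref{A:decide} tests whether a magnitude is determined without computing it. Theorem \ref{Th:PW} covers recovery from fixed finite sets of samples. A scheme that fails its test may still determine generic signals in $PW_\pi$ from all of its samples together.

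\end{document}
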